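\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mean}{mean}

\begin{document}
\title{A GCD Law for the Error Floor of System-Heterogeneous Federated Learning at a Small Fixed Local Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In system-heterogeneous Federated Learning (FL), devices run plain SGD and stop after varying numbers of steps. We ask how much of the resulting client drift an arbitrary aggregator can remove when the local learning rate $\eta_l$ is fixed. Suppose the step counts are random with support $\cS\subseteq\{1,\dots,E\}$, and let $a=\min\cS$ and $g=\gcd\cS$. We assume $L$-smooth non-convex losses, gradient dissimilarity at most $\sigma_g$, gradient noise of variance at most $\sigma_l^2$ whose law is continuous in the model, and $\eta_lLE$ below a constant. We prove that the best gradient norm that can be guaranteed with unlimited rounds is
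\[
\Theta\Big(\eta_lL\big[(g-1)\sigma_g+\sqrt{a-1}\,\sigma_l\big]\Big),
\]
provided the counts of size $O(a)$ already have greatest common divisor $g$, as they do for every interval. With exact gradients this proviso is unnecessary, and only $\eta_lLg$ must be small. Thus no aggregator removes the drift caused by data-heterogeneity when all devices finish $E\ge2$ steps, whereas occasional stops at $E-1$ let it remove all of that drift. We extend the law to device-dependent supports and to Lipschitz Hessians. When two consecutive counts occur, we give a dimension-free algorithm that uses individual starting points and has no drift term in $\sigma_g$. For exact gradients, we also determine up to a logarithm how many local runs are needed to recover a gradient.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) trains one model on data held by many devices \cite{fedavg}. In each round, a device receives the model, takes several SGD steps on its own loss, and returns the result. Because the losses differ, the returned updates are not gradients at a common point. This bias is known as client drift. The devices also differ in speed, so some of them, the stragglers, reach the deadline before completing the requested $E$ steps.

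Li, Qu, Tang and Lu \cite{fedlga} formalized this system-heterogeneous setting and proposed to repair the updates entirely on the aggregator, leaving the devices unchanged. Their method, FedLGA, extrapolates unfinished updates by a Taylor expansion. Like the analysis of FedAvg \cite{yang}, their bound on the squared gradient norm contains a term of order
\begin{equation}\label{eq:old}
\eta_l^2L^2\big(E^2\sigma_g^2+E\sigma_l^2\big)
\end{equation}
that does not decrease with the number of rounds. It can be removed by shrinking $\eta_l$ or by requesting single steps, but both change what the devices do. This leaves a basic question about aggregator-side correction: if the devices' behavior is fixed, how much of \eqref{eq:old} is unavoidable?

In this paper, we answer this question for arbitrary aggregation rules, under the standard assumptions of Sec.~\ref{sec:conv} and for a small learning rate. The answer depends on the arithmetic of the step counts. In the heterogeneity term, $E$ is replaced by their greatest common divisor minus one. In the noise term, it is replaced by the smallest count minus one, as long as the counts of comparable size already have that divisor. For example, with exact gradients, devices that take $99$ or $100$ steps leave no error floor, while devices that take $50$ or $100$ steps leave a floor of the same order as devices that always take $50$. Our contributions are as follows.

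\begin{itemize}
\item We prove upper and lower bounds on the optimal error floor (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They match for all sets of counts when gradients are exact, and under the condition just stated when they are noisy. They include the dependence on the Lipschitz constant of the Hessians.
\item We give a simple algorithm, FedLUD, with a dimension-free rate (Theorem~\ref{thm:rate}). It uses individual starting points. When the counts fill a common interval and no Hessian bound is assumed, it reaches the optimal floor up to a constant.
\item For exact gradients, we prove a finite-round form of the law. With $T$ local runs, the greatest common divisor is replaced by the least positive signed sum of about $T$ counts (Theorem~\ref{thm:finite}).
\end{itemize}

Sec.~\ref{sec:form} states the problem, Sec.~\ref{sec:alg} describes the algorithms, and Sec.~\ref{sec:conv} gives the theorems. Sec.~\ref{sec:rel} discusses related works and Sec.~\ref{sec:concl} concludes. The paper is theoretical, and all proofs are in the Appendix.

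\section{Background and Problem Formulation}\label{sec:form}

\subsection{Federated Learning Objective}
There are $N\ge2$ devices with losses $F_i:\R^d\to\R$. The objective $f=\frac1N\sum_iF_i$ is bounded below and may be non-convex. A local step moves $x$ to $x-\eta_l\nabla F_i(x,\mathcal B)$, where the batches $\mathcal B$ are independent across steps, runs and devices. We write $P_i(x,\cdot)$ for the law of this step, and $U_i(x)=x-\eta_l\nabla F_i(x)$ for its noiseless version. Table~\ref{tab:not} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
$P_i^s$, $U_i^s$ & $s$ steps of SGD and of gradient descent on device $i$\\
$\cS_i\subseteq\{1,\dots,E\}$ & step counts that device $i$ returns with positive probability\\
$a_i$, $g_i$ & minimum and greatest common divisor of $\cS_i$\\
$b_i$ & least $b\in\cS_i$ with $\gcd(\cS_i\cap[1,b])=g_i$\\
$\Var X$, $\mathcal W_1$ & $\E\|X-\E X\|^2$, and the Wasserstein-1 distance\\
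$C,c,c_0,c_1$ & positive absolute constants; $C$ and $c$ may change between lines\\
\bottomrule
\end{tabular}
\caption{Notations summary}\label{tab:not}
\end{table}

\subsection{Problem Formulation}
We use the protocol of \cite{fedlga} with an unrestricted aggregation rule. Round $t$ has three steps.
\begin{itemize}
\item \textbf{Step I.} The aggregator broadcasts a point to all devices, or to a uniformly random subset of them.
\item \textbf{Step II.} Each selected device $i$ takes $E_i$ local steps and returns its endpoint and $E_i$. The count $E_i$ has a fixed law with support $\cS_i$, and is independent of the past and of the batches.
\item \textbf{Step III.} The aggregator announces a model $\hat w^t$ and chooses the next broadcast point. Both may be any randomized function of the history.
\end{itemize}
The aggregator knows $\eta_l$, the sets $\cS_i$, and the constants in Assumptions~\ref{as:1}--\ref{as:4} below. The \emph{optimal error floor} is
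\begin{equation}
\Phi^\star=\inf_{\text{aggregators}}\ \sup_{\text{instances}}\ \E\Big[\limsup_{t\to\infty}\|\nabla f(\hat w^t)\|\Big],
\end{equation}
where the supremum is over all dimensions, losses and gradient oracles satisfying those assumptions. The quantity to compare with \eqref{eq:old} is $(\Phi^\star)^2$.

\section{Proposed Algorithms}\label{sec:alg}

\subsection{Design Motivation}
Consider one device with exact gradients, and drop its index. Two runs from the same point give
\begin{equation}\label{eq:diff}
U^a(x)-U^{a+1}(x)=\eta_l\nabla F(U^a(x)).
\end{equation}
An aggregator that chooses $x$ with $U^a(x)=w$ therefore obtains $\nabla F(w)$. More generally, $U$ is invertible when $\eta_lL<1$, so the maps $U^s$, $s\in\cS$, determine $U^g$. They need not determine $U$, since an oscillation of the gradient whose period is $g$ steps along the trajectory cancels in every observed update.

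With noise, $P$ cannot be inverted. One could chain runs until two total lengths differ by $g$, but these lengths can be of order $E^2$, and too much noise would accumulate. The next procedure works within a window of fewer than $a+b$ steps.

\subsection{Gradient Recovery from Arbitrary Step Counts}\label{sec:general}
Let $\omega(r)=\min\{Lr,Mr^2\}$, where $M$ is the Lipschitz constant of the Hessians, and let $\omega(r)=Lr$ if $M=\infty$. Define
\begin{gather}
R_i^-=\eta_l\big[(g_i-1)\sigma_g+\sqrt{a_i-1}\,\sigma_l\big],\qquad
R_i^+=\eta_l\big[(g_i-1)\sigma_g+\sqrt{b_i-1}\,\sigma_l\big],\\
\Psi^\pm=\frac1N\sum_{i=1}^N\min\Big\{\omega(R_i^\pm),\ \sigma_g+\min_j\omega(R_j^\pm)\Big\}.\label{eq:psi}
\end{gather}
The lengths $R_i^\pm$ describe how finely the aggregator can resolve $F_i$. The second entry of the minimum appears because one device's gradient can stand in for another's at a cost of $2\sigma_g$.

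Fix a dense sequence $x_1,x_2,\dots$ in $\R^d$ and a tolerance $\epsilon>0$. Stage $k=1,2,\dots$ has four parts. The first three are carried out for each device, whose index we drop.

\emph{1) Sampling.} Broadcast $x_1,\dots,x_k$ repeatedly, and form empirical versions $\hat P^s(x_j,\cdot)$ of $P^s(x_j,\cdot)$ for $s\in\cS$. Use enough samples that, with probability at least $1-k^{-2}$, all of them are accurate to $1/k$ in $\mathcal W_1$.

\emph{2) Reduction to $g$ steps.} Put $n=a+b-g$ and $v_j=\eta_l^2\sigma_l^2\sum_{e<j}(1+\eta_lL)^{2e}$. Given a target $x$, choose probability measures $\mu_0,\mu_g,\mu_{2g},\dots,\mu_n$ on $\{x_1,\dots,x_k\}$ that minimize, up to $1/k$,
\begin{equation}\label{eq:res}
\|\mean\mu_{n-g}-x\|+\sum_j(\Var\mu_j-v_j)_++\sum_{j}\ \sum_{s\in\cS,\ j+s\le n}\mathcal W_1\big(\mu_j\hat P^s,\mu_{j+s}\big).
\end{equation}
Estimate $U^g(x)$ by $\hat U_k(x)=\mean\mu_n$.

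\emph{3) Quadratic fit.} Given $w$, let $\mathcal N$ consist of $w$ and a fixed finite $(R^+/2)$-net of the sphere of radius $R^+$ about $w$. A quadratic with gradient $G$ and Hessian $H$ at $w$ has the $g$-step map
\begin{equation}\label{eq:Q}
Q_{G,H}(x)=w-\eta_lS_HG+(I-\eta_lH)^g(x-w),\qquad S_H=\sum_{e<g}(I-\eta_lH)^e.
\end{equation}
Minimize $\max_{x\in\mathcal N}\|Q_{G,H}(x)-\hat U_k(x)\|$, up to $1/k$, over $G$ and symmetric $H$ with $\|H\|\le L$. The fitted $G$ estimates $\nabla F(w)$.

\emph{4) Selection.} Let $i^*$ minimize $R_i^+$. Replace the estimate of each device with $\omega(R_i^+)>\sigma_g+\omega(R_{i^*}^+)$ by that of $i^*$, and let $\hat G_k(w)$ be the average of the $N$ estimates. Announce the first $x_j$, $j\le k$, with $\|\hat G_k(x_j)\|\le C_*\Psi^++\epsilon$, or $x_1$ if there is none. Here $C_*$ is the absolute constant in \eqref{eq:avg}.

\subsection{Algorithm of FedLUD}
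The procedure above shows what is attainable, but it is not practical. Algorithm~\ref{alg:lud}, Federated Local Update Differences (FedLUD), uses \eqref{eq:diff} directly. It starts each device one local update behind the joint model, so that a short run ends near that model. It then aggregates the differences between short and long runs. Its work and memory on the aggregator are $O(d)$ per device.

\begin{algorithm}[h]
\caption{FedLUD: server side}\label{alg:lud}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^0$, global learning rate $\eta_g$, counts $p_i<q_i$ in $\cS_i\cup\{0\}$. Set $x_i^0=w^0$.
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE Send $x_i^t$ to each device $i$ until it has returned a $p_i$-step endpoint $Y_i^t$ and a $q_i$-step endpoint $Z_i^t$. If $p_i=0$, set $Y_i^t=x_i^t$.
\STATE $G^t=\frac1N\sum_i\frac{Y_i^t-Z_i^t}{\eta_l(q_i-p_i)}$ and $w^{t+1}=w^t-\eta_gG^t$
\STATE $x_i^{t+1}=x_i^t+w^{t+1}-Y_i^t$ for each $i$
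\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

The following assumptions hold for all devices and all points.

\begin{assumption}\label{as:1}
\emph{(Lipschitz gradient.)} $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:2}
\emph{(Unbiased oracle.)} $\E\nabla F_i(x,\mathcal B)=\nabla F_i(x)$, and the law of $\nabla F_i(x,\mathcal B)$ is weakly continuous in $x$.
\end{assumption}
\begin{assumption}\label{as:3}
\emph{(Bounded variances.)} $\Var\nabla F_i(x,\mathcal B)\le\sigma_l^2$ and $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_g$.
\end{assumption}
\begin{assumption}\label{as:4}
\emph{(Lipschitz Hessian.)} $\nabla^2F_i$ is $M$-Lipschitz, where $M\in(0,\infty]$. The value $M=\infty$ imposes no condition.
\end{assumption}

These are the four assumptions of \cite{fedlga} in their standard form, with weak continuity added. Weak continuity holds whenever each batch gradient is continuous in $x$. Our condition on the learning rate is
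\begin{equation}\label{eq:step}
\eta_lLg_i\le c_0\ \text{ for all } i,\qquad\text{and, if }\sigma_l>0,\qquad\eta_lLb_i\le c_0\ \text{ for all } i.
\end{equation}
It follows from $\eta_lLE\le c_0$, which is the condition of \cite{fedlga} up to the constant.

\subsection{The Optimal Error Floor}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:step} hold. For every $\epsilon>0$, the aggregator of Sec.~\ref{sec:general} satisfies
\[
\limsup_{t\to\infty}\|\nabla f(\hat w^t)\|\le C\Psi^++2\epsilon\qquad\text{almost surely}.
\]
In particular, $\Phi^\star\le C\Psi^+$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}\label{thm:lower}
Let \eqref{eq:step} hold. There are two one-dimensional instances satisfying Assumptions~\ref{as:1}--\ref{as:4} that have the same kernels $P_i^s$ for all $i$ and $s\in\cS_i$, and whose objectives satisfy
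\[
|f_0'(x)|+|f_1'(x)|\ge c\Psi^-\qquad\text{for all }x.
\]
Hence $\Phi^\star\ge c\Psi^-/2$. The same lower bound holds for the worst-case expected gradient norm at any finite time, even if the aggregator chooses each device's starting point and its count in $\cS_i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

If $a_i=1$ then $b_i=1$. Otherwise $b_i\le Ka_i$ implies $b_i-1\le2K(a_i-1)$. So $\Psi^+\le2K\Psi^-$ when $b_i\le Ka_i$ for all $i$, and $\Psi^+=\Psi^-$ when $\sigma_l=0$. This gives the main result.

\begin{corollary}\label{cor:law}
Let Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:step} hold. If $\sigma_l=0$, or if $b_i=O(a_i)$ for all $i$, then $\Phi^\star=\Theta(\Psi^-)$. If in addition all devices have the same set $\cS$, then
\[
\Phi^\star=\Theta\big(\min\{LR,MR^2\}\big),\qquad R=\eta_l\big[(\gcd\cS-1)\sigma_g+\sqrt{\min\cS-1}\,\sigma_l\big].
\]
\end{corollary}

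\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Step counts} & \textbf{Order of $\Phi^\star/(\eta_lL)$}\\
\midrule
$\{E\}$ (no stragglers) & $(E-1)\sigma_g+\sqrt{E-1}\,\sigma_l$\\
$\{a,a+g,\dots,E\}$ with $a<E$ and $g\mid a$ & $(g-1)\sigma_g+\sqrt{a-1}\,\sigma_l$\\
$\{a,a+1,\dots,E\}$ with $a<E$ & $\sqrt{a-1}\,\sigma_l$\\
any subset of $(E/2,E]$ with gcd $1$, for $E\ge2$ & $\sqrt{E}\,\sigma_l$\\
gcd $1$ on $\rho N$ devices and $\{E\}$ on the rest, with $\sigma_l=0$ & $(1-\rho)(E-1)\sigma_g$\\
\bottomrule
\end{tabular}
\caption{The optimal error floor under \eqref{eq:step}, for $M=\infty$.}\label{tab:floor}
\end{table}

\begin{remark}
The first row of Table~\ref{tab:floor} shows that, without stragglers or a Hessian bound, no aggregator improves the order of \eqref{eq:old} for $E\ge2$. The third row covers the intervals of counts used in the experiments of \cite{fedlga}, and there the floor does not depend on $\sigma_g$. In the last row, the floor decreases as the fraction $\rho$ of straggling devices grows. Unfinished updates carry information that finished ones lack.
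\end{remark}

\begin{remark}
The second row has a design consequence. If devices check the deadline only every $g\ge2$ steps, an error floor in $\sigma_g$ remains, however much their speeds vary.
\end{remark}

\subsection{Convergence Rates}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $\eta_lLE\le c_0$ and $\eta_g\le1/(2L)$. Put $D_0=f(w^0)-\inf f$ and
\[
B=\frac{\eta_lL}N\sum_i\big[(q_i-p_i-1)\sigma_g+\sqrt{q_i-1}\,\sigma_l\big],\qquad
\Sigma^2=\frac{\sigma_l^2}N\sum_i\frac{q_i}{(q_i-p_i)^2}.
\]
Then the iterates of FedLUD satisfy
\[
\frac1T\sum_{t<T}\E\|\nabla f(w^t)\|^2\le C\Big(\frac{D_0}{\eta_gT}+\frac{\sigma_g^2}T+\frac{\eta_gL\Sigma^2}N+B^2\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:rate}, suppose every $\cS_i$ contains $a$ and $a+1$. Take $(p_i,q_i)=(a,a+1)$ and $\eta_g=\min\{1/(2L),\sqrt{ND_0/(L\Sigma^2T)}\}$. Then
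\[
\frac1T\sum_{t<T}\E\|\nabla f(w^t)\|^2=O\Big(\frac{LD_0+\sigma_g^2}T+\sigma_l\sqrt{\frac{aLD_0}{NT}}+\eta_l^2L^2a\sigma_l^2\Big).
\]
\end{corollary}

\begin{remark}
If $a\ge2$ is the smallest count and $M=\infty$, the last term is optimal by Theorem~\ref{thm:lower}. If $a=1$, the choice $(p_i,q_i)=(0,1)$ removes it. With exact gradients, FedLUD has the $O(1/T)$ rate of gradient descent at a fixed local learning rate. With noise, the lower floor has a price: $a$ appears in the numerator of the middle term, whereas the rate of \cite{fedlga} has $E$ in the denominator.
\end{remark}

\begin{remark}
If each required count arrives with probability at least $\pi_0$ per round, one iteration of FedLUD takes $O(\pi_0^{-1}\log N)$ rounds in expectation. If only a common broadcast is allowed, the devices can be served in turn, in $O(N/\pi_0)$ rounds.
\end{remark}

Some sets of counts reveal their greatest common divisor slowly. Let $\gamma(T)$ be the least positive integer of the form $\sum_{s\in\cS}m_ss$ with integers $m_s$ satisfying $\sum_s|m_s|\le T$. It decreases from $\gamma(1)=\min\cS$ to $\gcd\cS$.

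\begin{theorem}\label{thm:finite}
Consider one device with exact gradients and $\eta_lLE\le c_0$. Let $e(T)$ be the minimax expected error in estimating $\nabla F(w)$, over $L$-smooth $F$ with $\|\nabla F(w)\|\le G$, from $T$ runs whose starting points and counts in $\cS$ are chosen adaptively, possibly at random. For $T\ge1$ and $\epsilon\in(0,1/2)$,
\[
e(T)\ge c\,\eta_lLG\,(\gamma(4T)-1),\qquad
e\big(\lceil CT\log(TE/\epsilon)\rceil\big)\le C\eta_lLG\,(\gamma(T)-1)+\epsilon G.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

\begin{remark}
For $\cS=\{E-1,E\}$ we have $\gamma(2)=1$, so logarithmically many runs suffice. For $\cS=\{E-2,E\}$ with $E$ odd, the gcd is also $1$, but $\gamma(T)=1$ only from $T=E-2$ on. In that case $\Omega(E)$ runs are needed to get below $c\eta_lLG$.
\end{remark}

\section{Related Works}\label{sec:rel}

One line of work changes the local update. FedProx \cite{fedprox} adds a proximal term. Scaffold \cite{scaffold}, FedLin \cite{fedlin} and ProxSkip \cite{proxskip} add gradient corrections, and \cite{hew} combines such corrections with unequal local horizons. These methods lie outside our model. A second line changes only the aggregator, by normalization \cite{fednova}, adaptive steps \cite{fedopt} or extrapolation \cite{fedlga}. Theorem~\ref{thm:lower} applies to all of these when the devices run SGD at a fixed rate satisfying \eqref{eq:step}.

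The bias of specific rules is well studied. Their fixed points are described in \cite{fedsplit,charles}, and \cite{mwang} gives a sharp trade-off between bias and conditioning for a fixed update rule shared by the clients. Lower bounds for FedAvg, including its noise-induced bias, appear in \cite{glasgow,patel}, which also show that third-order smoothness reduces the drift. Our lower bound on the drift holds for every aggregation rule. The closest method for removing bias on the server is the Richardson--Romberg extrapolation of \cite{mangold}, which combines two learning rates to cancel the leading term. Shifting each device's starting point against its drift is the idea of relaxed initialization \cite{fedinit}. FedLUD combines such a shift with the difference \eqref{eq:diff}.

The proofs use three classical ideas. Lemma~\ref{lem:fw} is the connectivity argument behind the Fine--Wilf periodicity theorem \cite{finewilf}. Conjugating a translation by a periodic change of variables is the standard source of non-unique iterative roots \cite{kuczma}. The noise in Appendix~\ref{app:lower} is a discrete relative of the martingale with deterministic modulus in \cite{emery}.

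\section{Conclusions}\label{sec:concl}

At a small fixed local learning rate, the drift from data-heterogeneity that no aggregator can remove is governed by the greatest common divisor of the step counts. With exact gradients, our bounds match for every collection of counts. With noise, they match when $b_i=O(a_i)$, and the exact order for $b_i\gg a_i$ remains open. The aggregator of Theorem~\ref{thm:upper} comes with no rate, and we do not know whether its floor can be reached efficiently for all sets of counts. Finally, the noise in our lower bound is tailored to Assumptions~\ref{as:2} and~\ref{as:3}, so more regular noise may permit a smaller floor.

\appendices
\section{Proofs}
We write $\eta=\eta_l$. The function $\omega$ is increasing and satisfies $\omega(tr)\le t^2\omega(r)$ for $t\ge1$. The constants $c_0$ and $c_1$ are taken small enough, and the constants $C$ do not depend on them. The key lemma and the auxiliary lemmas are proved in Appendices~\ref{app:key} and~\ref{app:aux}.

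\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We work on the almost sure event of Lemma~\ref{lem:key}. Terms $o(1)$ refer to $k\to\infty$.

\emph{One device.} Fix a device and a point $w$. Put $R=R^+$, $G=\nabla F(w)$ and $V=\eta(g-1)\|G\|$. Let $H=\nabla^2F(w)$ if $M<\infty$, and $H=0$ otherwise. In both cases
\[
\|\nabla F(x)-G-H(x-w)\|\le2\omega(\|x-w\|).
\]
For $x\in\mathcal N$ and $e<g$, Lemma~\ref{lem:aux}(i) gives $\|U^e(x)-w\|\le C(R+V)$. Summing the $g$ one-step errors of the quadratic model yields $\|U^g(x)-Q_{G,H}(x)\|\le C\eta g\,\omega(R+V)$. By Lemma~\ref{lem:key}, the fitted pair $(\hat G,\hat H)$ therefore satisfies
\begin{equation}\label{eq:fit}
\max_{x\in\mathcal N}\|Q_{\hat G,\hat H}(x)-Q_{G,H}(x)\|\le C\eta g\,\omega(R+V)+o(1).
\end{equation}
The binomial expansion, the inequality $\|H^j-\hat H^j\|\le jL^{j-1}\|H-\hat H\|$, and $\eta Lg\le c_0$ give
\begin{gather*}
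\|(I-\eta H)^g-(I-\eta\hat H)^g\|\ge\tfrac12\eta g\|H-\hat H\|,\\
\|S_H-S_{\hat H}\|\le C\eta g(g-1)\|H-\hat H\|,\qquad\|S_{\hat H}^{-1}\|\le2/g.
\end{gather*}
In \eqref{eq:fit}, subtract the value at $w$ from the values on the net. The norm of a matrix is at most twice its maximum on a $\frac12$-net of the unit sphere, so
\[
R\|H-\hat H\|\le C\omega(R+V)+o(1).
\]
Next, use \eqref{eq:fit} at $x=w$ in the identity $\hat G-G=S_{\hat H}^{-1}[(S_{\hat H}\hat G-S_HG)+(S_H-S_{\hat H})G]$. This gives
\[
\|\hat G-G\|\le C\omega(R+V)+CV\|H-\hat H\|+o(1).
\]
If $V\le2R$, the right side is at most $C\omega(R)+o(1)$. If $V>2R$, then $\|G\|>2\sigma_g$, so $\|G\|\le2\|\nabla f(w)\|$. Since $\|H-\hat H\|\le2L$, the right side is then at most $CLV+o(1)\le\frac12\|\nabla f(w)\|+o(1)$.

\emph{Selection.} Replacing one device's estimate by another's adds at most $2\sigma_g$ to the latter's error. Averaging over the devices gives, for every $w$,
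\begin{equation}\label{eq:avg}
\limsup_k\|\hat G_k(w)-\nabla f(w)\|\le C_*\Psi^++\tfrac12\|\nabla f(w)\|.
\end{equation}
Since $f$ is smooth and bounded below, $\inf\|\nabla f\|=0$. Hence some $x_{j^*}$ has $\|\nabla f(x_{j^*})\|\le\epsilon/2$. By \eqref{eq:avg}, it passes the test at all large stages, so eventually only $x_1,\dots,x_{j^*}$ are announced. By \eqref{eq:avg} again, any of them that passes infinitely often has gradient norm at most $4C_*\Psi^++2\epsilon$. Each stage ends almost surely, because each device returns each of its counts with positive probability. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use two elementary facts.

\emph{Change of variables.} Let $0<A\le c_1\omega(R)$ and $\kappa\le c_1$. Suppose that $\psi,D\in C^2(\R)$ satisfy
\begin{equation}\label{eq:scale}
|\psi^{(j)}|\le C\kappa R^{1-j},\qquad|D^{(j)}|\le CAR^{-j}\qquad(j=0,1,2).
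\end{equation}
Then $h(z)=z+\psi(z)$ is a bijection with $h'\in[\frac12,2]$. By the chain rule, $\delta=D\circ h^{-1}$ satisfies
\begin{equation}\label{eq:delta}
|\delta|\le CA,\qquad|\delta'|\le CA/R\le\tfrac14\min\{L,MR\},\qquad|\delta''|\le CA/R^2\le M.
\end{equation}

\emph{Separation.} Suppose that $|f_1'(0)|=\bar A$, that $f_1'$ is $\Lambda$-Lipschitz, and that $|f_0'(x)|\ge c\min\{\bar A,\Lambda|x|\}$. Considering $\Lambda|x|\le\bar A/2$ and its complement gives
\begin{equation}\label{eq:sep}
|f_0'(x)|+|f_1'(x)|\ge c\bar A\qquad\text{for all }x.
\end{equation}

\emph{Step 1: a hidden oscillation.} Let $\zeta>0$, and let $\gamma\ge2$ be an integer with $\eta L\gamma\le1$. Let $\mathcal M\subseteq\mathbb Z$ contain $0$, with distinct elements at least $\gamma$ apart. Set $\ell=\eta\zeta$, $R=\gamma\ell/2$, $A=c_1\omega(R)$ and $\kappa=A/\zeta\le c_1$. Define
\[
\psi(z)=\kappa R\sum_{m\in\mathcal M}\chi\Big(\frac{z-m\ell}R\Big),\qquad\chi(t)=t(1-t^2)_+^4,\qquad D(z)=\frac{\psi(z)-\psi(z+\ell)}\eta.
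\]
The summands vanish outside the disjoint intervals $I_m=(m\ell-R,m\ell+R)$, and $\chi\in C^3$. Since $|D^{(j)}|\le\zeta\sup|\psi^{(j+1)}|$, the bounds \eqref{eq:scale} hold. Let $F'=-\zeta+\delta$, with exact gradients. Then $U(h(z))=h(z+\ell)$, so
\begin{equation}\label{eq:conj}
U^s(x)=h\big(h^{-1}(x)+s\ell\big).
\end{equation}
At the point $x_*=h(-\ell/2)$, which does not depend on $\mathcal M$,
\begin{equation}\label{eq:gap}
\delta(x_*)=-A(1-\gamma^{-2})^4\le-0.3A.
\end{equation}

\emph{Step 2: the heterogeneity term.} Suppose $\sigma_g>0$ and put $\zeta=\sigma_g/8$. Let $\mathcal I$ be the $\lceil N/2\rceil$ devices with the largest $g_i$, and $\mathcal J$ the others. In both instances, the devices of $\mathcal J$ have
\[
F_i'(x)=\frac{|\mathcal I|}{|\mathcal J|}\zeta+\zeta\tanh(\lambda x/\zeta),\qquad\lambda=\min\{L,\sqrt{M\zeta}\}.
\]
In instance $0$, the devices of $\mathcal I$ have $F_i'=-\zeta$. In instance $1$, those with $g_i\ge2$ instead get the function of Step 1 with $\gamma=g_i$ and $\mathcal M=g_i\mathbb Z$, translated so that $x_*=0$. Its $\psi$ has period $g_i\ell$. By \eqref{eq:conj}, $U_i^s(x)=x+s\ell$ for all $s\in\cS_i$, exactly as in instance $0$.

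All gradients are bounded by $3\zeta$, so Assumption~\ref{as:3} holds. Assumptions~\ref{as:1} and~\ref{as:4} follow from \eqref{eq:delta} and the choice of $\lambda$. We have $f_0'(x)=\frac{|\mathcal J|}N\zeta\tanh(\lambda x/\zeta)$ with $|\mathcal J|/N\ge\frac13$, and $|f_1'-f_0'|\le Cc_1\zeta\le\zeta/4$. Thus both objectives are bounded below. Since $LR\le\zeta$, we have $\min\{L,MR\}\le\lambda$, so $f_1'$ is $2\lambda$-Lipschitz. The values \eqref{eq:gap} all have the same sign. Therefore \eqref{eq:sep} holds with
\begin{equation}\label{eq:lb1}
\bar A\ge\frac cN\sum_i\theta_i,\qquad\theta_i=\omega\big(\eta(g_i-1)\sigma_g\big).
\end{equation}

\emph{Step 3: noise that hides the first steps.} Let $\sigma_l>0$, and let $a\ge2$ be an integer with $\eta La\le1$. Put $R=\eta\sigma_l\sqrt a/4$ and $\tau=1-\eta L/2$. For $\beta\in\{1/a,2/a\}$, define a Markov step $z\to z'$ as follows. If $|\tau z|\ge R$, let $z'=\tau z$. Otherwise let
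\[
z'=\pm\min\big\{R,\sqrt{z^2+\beta R^2}\big\},\quad\text{with the probabilities chosen so that }\E z'=\tau z.
\]
This is possible because the modulus is at least $|\tau z|$. The law of $z'$ is weakly continuous in $z$, and
\[
\Var z'\le(\beta+1-\tau^2)R^2\le3R^2/a.
\]

The two chains have the same $s$-step kernel for every $s\ge a$. Indeed, from $|z|\ge R$ the chain never enters $(-R,R)$, and its steps do not depend on $\beta$. From $|z|<R$, after $s\ge a$ steps it lies in $\{-R,R\}$ and has mean $\tau^sz$, which determines its law.

Now let $0<A\le c_1\omega(R)$ and $\kappa=\eta aA/R\le c_1$. Put $p(z)=1-z^2/R^2$ and $\psi=\kappa Rp_+^3$. At $x=h(z)$, let the oracle return $(h(z)-h(z'))/\eta$. SGD is then the image of the chain under $h$, so its $s$-step kernels agree for the two values of $\beta$ whenever $s\ge a$. The variance of the oracle is at most $12R^2/(a\eta^2)\le\sigma_l^2$.

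Let $F_\beta'$ be the mean of the oracle. Since $p(z')_+=(p(z)-\beta)_+$, we have $F_\beta'(x)=\frac L2x+D_\beta(h^{-1}(x))$, where
\[
D_\beta=-\tfrac L2\psi+aA\big[p_+^3-(p-\beta)_+^3\big].
\]
The bracket and its first two derivatives in $p$ are at most $6\beta$, and they vanish for $|z|\ge R$. Also $L\kappa R\le A$. Thus \eqref{eq:scale} holds. By \eqref{eq:delta}, $F_\beta''\in[L/4,L]$ and Assumption~\ref{as:4} holds.

The zero $x_*$ of $F_{1/a}'$ satisfies $|x_*|\le CA/L\le Cc_1R$, so $p\ge15/16$ at $h^{-1}(x_*)$. Hence
\[
F_{2/a}'(x_*)=aA\big[(p-1/a)^3-(p-2/a)_+^3\big]\ge cA.
\]
Translate both functions so that $x_*=0$. They then satisfy $|F_\beta'(x)-Lx/2|\le CA$.

\emph{Step 4: the noise terms.} Put $\nu_i=\omega(\eta\sigma_l\sqrt{a_i-1})$. We use $\beta=1/a$ in instance $0$ and $\beta=2/a$ in instance $1$, in two ways.

First, give every device the same pair, with $a=\min_ia_i$ and $A=c_1\omega(R)$. Second, give device $i$ the pair with $a=a_i$ and $A=c_1\min\{\omega(R),\sigma_g\}$. In either case, use the noiseless loss $Lx^2/4$ when $a=1$ or $A=0$. The dissimilarity is zero in the first case and at most $Cc_1\sigma_g\le\sigma_g$ in the second. In both, $|f_0'(x)|\ge L|x|/4$. So \eqref{eq:sep} holds with, respectively,
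\begin{equation}\label{eq:lb2}
\bar A\ge c\min_i\nu_i,\qquad\bar A\ge\frac cN\sum_i\min\{\nu_i,\sigma_g\}.
\end{equation}

\emph{Step 5: conclusion.} We have $\omega(R_i^-)\le4(\theta_i+\nu_i)$ and $\theta_i\le\sigma_g$. The $i$-th term of $\Psi^-$ is therefore at most
\[
4\theta_i+5\min\{\nu_i,\sigma_g\}+4\min_j\nu_j.
\]
By \eqref{eq:lb1} and \eqref{eq:lb2}, one of the three pairs has $\bar A\ge c\Psi^-$. For that pair, the whole interaction has the same law in both instances, whatever the aggregator does. Taking expectations in \eqref{eq:sep}, at a finite time or after the limit superior, proves the remaining claims. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Let $d_i^t=U_i^{p_i}(x_i^t)-w^t$ and $\xi_i^t=Y_i^t-U_i^{p_i}(x_i^t)$. Let $\bar d_t$ and $\bar\xi_t$ be the averages over $i$ of their norms, and let $\bar G^t$ be the mean of $G^t$ given the past. Lemma~\ref{lem:aux}(ii) and independence give
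\[
\E\bar\xi_t^2\le4B^2/L^2,\qquad\E\|G^t-\bar G^t\|^2\le C\Sigma^2/N.
\]

\emph{Bias.} Let $X_e$ be SGD on device $i$ started at $x_i^t$. The conditional mean of the $i$-th term of $G^t$ is the average of $\E\nabla F_i(X_e)$ over $p_i\le e<q_i$. Compare $X_e$ with $U_i^e(x_i^t)$, then with $U_i^{e-p_i}(w^t)$, and then with $w^t$. By Lemma~\ref{lem:aux}(i) and (ii), conditionally on the past,
\[
\E\|X_e-w^t\|\le2\eta\sigma_l\sqrt{q_i-1}+2\|d_i^t\|+2\eta(q_i-p_i-1)\|\nabla F_i(w^t)\|.
\]
Assumptions~\ref{as:1} and~\ref{as:3} now give
\begin{equation}\label{eq:bias}
\|\bar G^t-\nabla f(w^t)\|\le2B+2L\bar d_t+2c_0\|\nabla f(w^t)\|.
\end{equation}

\emph{Tracking.} The map $\Delta_i=I-U_i^{p_i}$ is $2c_0$-Lipschitz. The update of $x_i^t$ gives
\[
d_i^{t+1}=\Delta_i(x_i^t)-\Delta_i(x_i^{t+1})-\xi_i^t,\qquad x_i^{t+1}-x_i^t=-\eta_gG^t-d_i^t-\xi_i^t.
\]
Hence $\bar d_{t+1}\le2c_0(\eta_g\|G^t\|+\bar d_t)+2\bar\xi_t$. Also $L\bar d_0\le2c_0(\|\nabla f(w^0)\|+\sigma_g)$ and $\|\nabla f(w^0)\|^2\le2LD_0$. Squaring and summing yields
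\begin{equation}\label{eq:track}
L^2\sum_{t<T}\E\bar d_t^2\le C(LD_0+\sigma_g^2+TB^2)+Cc_0^2\eta_g^2L^2\sum_{t<T}\E\|G^t\|^2.
\end{equation}

\emph{Descent.} Smoothness, the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, and $\eta_gL\le\frac12$ give
\[
\sum_{t<T}\E\Big[\|\nabla f(w^t)\|^2+\tfrac12\|\bar G^t\|^2\Big]\le\frac{2D_0}{\eta_g}+\sum_{t<T}\E\|\bar G^t-\nabla f(w^t)\|^2+\frac{CT\eta_gL\Sigma^2}N.
\]
Insert \eqref{eq:bias} and \eqref{eq:track}, and use $\E\|G^t\|^2\le\E\|\bar G^t\|^2+C\Sigma^2/N$. The resulting multiples of $\|\nabla f(w^t)\|^2$ and $\|\bar G^t\|^2$ have coefficients at most $Cc_0^2$, so the left side absorbs them. Dividing by $T$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\emph{Lower bound.} We may assume $\gamma:=\gamma(4T)\ge2$. Let $\mathcal M_J$ be the set of signed sums of at most $J$ counts. Distinct elements of $\mathcal M_{2T}$ are at least $\gamma$ apart. Draw $J$ uniformly from $\{0,\dots,2T-1\}$. We compare the null instance $F'=-\zeta$ with the function of Step 1 in Appendix~\ref{app:lower}, taking $\zeta=G/2$, $M=\infty$ and $\mathcal M=\mathcal M_J$. By translation we may take $w=x_*$.

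Consider a run of $s$ steps from $x$. The map $h$ preserves each interval $I_m$, $m\in\mathcal M_J$, acts on all of them in the same way, and is the identity elsewhere. By \eqref{eq:conj}, the endpoint can differ from $x+s\ell$ only if $x\in I_m$ for some $m$ such that exactly one of $m$ and $m+s$ lies in $\mathcal M_J$. Such an $m$ lies in $\mathcal M_{2T}$, so it is determined by $x$. The least numbers of signed counts representing $m$ and $m+s$ differ by at most one. Hence at most one value of $J$ changes the answer to this run.

Fix the algorithm's random seed, and apply this to its $T$ runs on the null instance. With probability at least $\frac12$ over $J$, the two transcripts coincide. By \eqref{eq:gap}, the two gradients at $w$ differ by at least $c\eta LG\gamma$. The lower bound follows.

\emph{Upper bound.} Write $\gamma=\gamma(T)\le E$ as a signed sum of at most $T$ counts. Take a positive term whenever the partial sum is below $\gamma$, take a negative term whenever it is above, and stop when it equals $\gamma$. All partial sums then lie in $[-E,2E]$.

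Starting at $w$, apply the corresponding maps $U^{\pm s}$. To evaluate $U^{-s}(y)$, iterate $x\leftarrow y+x-U^s(x)$ for $K$ runs, starting at $x=y$. By Lemma~\ref{lem:aux}(i), this is a $\frac12$-contraction, so the error is at most $C2^{-K}\eta E\|\nabla F(y)\|$.

Let $y$ be the point computed at partial sum $m$. Since $U^{-m}$ is $2$-Lipschitz, $\|U^{-m}(y)-w\|$ is at most twice the sum of the errors so far. While that sum is at most $\eta G$, Lemma~\ref{lem:aux}(i) gives $\|\nabla F(y)\|\le CG$. By induction, $K=\lceil C\log(TE/\epsilon)\rceil$ ensures that the last point $y$ satisfies $\|y-U^\gamma(w)\|\le\epsilon\eta G$.

Return $(w-y)/(\eta\gamma)$. This is within $\epsilon G$ of $\frac1\gamma\sum_{e<\gamma}\nabla F(U^e(w))$, which is within $2\eta L(\gamma-1)G$ of $\nabla F(w)$. \hfill$\square$

\subsection{Proof of Key Lemma}\label{app:key}
\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:upper}, almost surely, for every device and every $x$,
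\[
\limsup_{k\to\infty}\|\hat U_k(x)-U^g(x)\|\le C\eta g\,\omega\big(\eta\sigma_l\sqrt{b-1}\big).
\]
\end{lemma}
\begin{proof}
Each law $P^s(y,\cdot)$ has variance at most $v_s$. In a fixed dimension, the expected $\mathcal W_1$ error of an empirical measure tends to zero uniformly over laws with a given variance bound \cite{fg}. The sample sizes in the sampling part can therefore be fixed in advance. By the Borel--Cantelli lemma, almost surely all empirical laws are accurate to $1/k$ for all large $k$. On this event, replacing $\hat P^s$ by $P^s$ changes \eqref{eq:res} by $o(1)$, uniformly in the measures.

\emph{The minimum of \eqref{eq:res} tends to zero.} By Lemma~\ref{lem:aux}(iv), there is $y$ such that $P^{n-g}(y,\cdot)$ has mean $x$. The measures $P^j(y,\cdot)$ make \eqref{eq:res} vanish when the true kernels are used. Approximate them, weakly and in second moment, by measures on $\{x_1,\dots,x_k\}$. Their images under $P^s$ converge weakly by Assumption~\ref{as:2} and have bounded second moments, so they converge in $\mathcal W_1$.

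\emph{The chosen measures have bounded second moments.} Their variances are bounded, and $\mean\mu_{n-g}\to x$. By Lemma~\ref{lem:aux}(ii), $\|\mean\mu_{j+s}-U^s(\mean\mu_j)\|$ is bounded along every edge of the graph in Lemma~\ref{lem:fw}. This graph is connected and $U$ is bi-Lipschitz, so all the means are bounded.

\emph{An invariant.} Let $u_j(y)=\mean P^{n-j}(y,\cdot)$ for $j\le n$. This function is continuous and has at most linear growth. The Markov property gives
\[
\int u_j\,d\mu_j=\int u_{j+s}\,d(\mu_jP^s).
\]
The measures $\mu_jP^s$ and $\mu_{j+s}$ have bounded second moments, and their $\mathcal W_1$ distance tends to zero. Every subsequence thus has a further subsequence on which they have a common weak limit. By uniform integrability,
\[
\int u_j\,d\mu_j-\int u_{j+s}\,d\mu_{j+s}\to0.
\]
Following a path from $n$ to $n-g$ in the graph, we obtain
\[
\hat U_k(x)=\mean\mu_n=\mean(\mu_{n-g}P^g)+o(1).
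\]
Finally, $n-g\le2(b-1)$, so \eqref{eq:step} gives $\Var\mu_{n-g}\le C\eta^2\sigma_l^2(b-1)+o(1)$. Since $g\le b$, Lemma~\ref{lem:aux}(iii) with $e=g$ completes the proof.
\end{proof}

\subsection{Proof of Auxiliary Lemmas}\label{app:aux}
\begin{lemma}\label{lem:fw}
Let $n=a+b-g$. The graph on $\{0,g,2g,\dots,n\}$ that joins two vertices when their difference lies in $\cS$ is connected.
\end{lemma}
\begin{proof}
Steps of size $a$ join each vertex to its residue modulo $a$, which is at most $a-g$. From a residue $j$ we can move to $j+s\le n$ for any $s\in\cS\cap[1,b]$, and then to the residue of $j+s$. These $s$ generate all multiples of $g$ in the finite group $\mathbb Z/a\mathbb Z$.
\end{proof}

\begin{lemma}\label{lem:aux}
Let $\eta L<1$, and let $X_e$ be SGD started at a random point $X_0$ with mean $m$ and finite variance.
\begin{enumerate}
\item[(i)] $U$ is a bijection. The maps $U$ and $U^{-1}$ have Lipschitz constants $1+\eta L$ and $(1-\eta L)^{-1}$, and multiply $\|\nabla F\|$ by at most these factors. The map $I-U^e$ is $((1+\eta L)^e-1)$-Lipschitz. If $\eta Le\le\frac12$, then $\|U^e(x)-x\|\le2\eta e\|\nabla F(x)\|$.
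\item[(ii)] $\Var X_e\le\E\|X_e-U^e(m)\|^2\le(1+\eta L)^{2e}\Var X_0+v_e$.
\item[(iii)] If $e\ge1$ and $\eta Le\le1$, then $\|\E X_e-U^e(m)\|\le C\eta e\,\omega\big(\sqrt{\Var X_0}+\eta\sigma_l\sqrt{e-1}\big)$.
\item[(iv)] The map $y\mapsto\mean P^e(y,\cdot)$ is continuous, is within $\sqrt{v_e}$ of $U^e$, and is onto.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The equation $x=y+\eta\nabla F(x)$ has a unique solution by the contraction principle. The bounds follow from Assumption~\ref{as:1}, from $\|\nabla F(U(x))-\nabla F(x)\|\le\eta L\|\nabla F(x)\|$, and from $I-U^e=\eta\sum_{j<e}\nabla F\circ U^j$.

(ii) The noise is conditionally centered. One step therefore multiplies the mean squared distance by at most $(1+\eta L)^2$ and adds at most $\eta^2\sigma_l^2$.

(iii) We have $\E X_{j+1}=U(\E X_j)-\eta[\E\nabla F(X_j)-\nabla F(\E X_j)]$. The bracket has norm at most $L\sqrt{\Var X_j}$ and, by Taylor's theorem, at most $\frac M2\Var X_j$. Apply (ii) and sum over $j<e$.

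(iv) The kernel $P^e$ is weakly continuous and has locally bounded second moments, so its mean is continuous. The distance bound follows from (ii). Let $\varphi(y)=\mean P^e(U^{-e}(y),\cdot)$. For any $x$, the continuous map $y\mapsto x+y-\varphi(y)$ sends the closed ball of radius $\sqrt{v_e}$ about $x$ into itself. Brouwer's theorem gives a fixed point $y$, and then $\varphi(y)=x$.
\end{proof}

\end{document}
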